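# Minimax Rates and Adaptive Posterior Contraction in Nonparametric Binary Regression with an Arbitrary Monotone Link

Claude

*Autonomous unpublished manuscript*

## Summary

Binary regression writes the response probability as $H(w(x))$, with a latent function $w$ and a nondecreasing link $H$. It has been disputed whether the link matters once $w$ is nonparametric. We determine how much it matters for estimating the response probability. We assume that the covariate density on $[0,1]^d$ is bounded above and below, that $w$ has Hölder smoothness $\beta\ge1$, and that $w(X)$ has a bounded density. For every known link, an explicit formula gives the minimax squared Hellinger risk, up to a factor $\log n$ and an additive $n^{-1}\log n$. When the link is unknown and arbitrary, the risk has exact order $n^{-r}$, where

$$r=\min\Big\{\frac{\beta}{\beta+d-1},\ \frac{\beta+1}{\beta+d+1},\ \frac23\Big\}.$$

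The middle exponent is produced by staircase links. We then compose a Matérn Gaussian process of random smoothness with a Dirichlet process link. For every $\beta\ge 1$ in the range of the smoothness prior, the posterior attains $n^{-r}$ up to logarithms. It also attains the known-link rate of each individual link, up to logarithms and an additive $n^{-2/3}$. The response probability may jump and may equal zero or one. For $d\ge2$, the same Gaussian process with a generalized extreme value link of bounded shape can be slower by a power of $n$.

**Keywords:** Adaptation; Dirichlet process; Gaussian process; Generalized extreme value distribution; Link function; Minimax rate.

## 1. Introduction

A binary outcome can often be viewed as recording whether a smooth exposure $w(x)$ exceeds a random tolerance. The response probability is then $p(x)=H(w(x))$, where $H$ is the distribution function of the tolerance. We call $H$ itself the link. Smoothness of the exposure is often plausible, but much less is known about the tolerance. It may be skewed, have a finite endpoint, or concentrate near several thresholds.

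Choudhuri et al. (2007) argued that a fixed link loses no generality when $w$ has a Gaussian process (GP) prior. Li et al. (2016) disagreed. They combined a GP with the generalized extreme value (GEV) link of Wang and Dey (2010), reported better fits, and proved consistency for continuous $p$ bounded away from zero and one. They also suggested that a Dirichlet process (DP) link with a rich latent function might do better still. Consistency cannot decide between these positions. One needs to know how the attainable accuracy depends on the link, and whether it can be reached without knowing the link.

Three lines of research bear on this question. The first keeps one component simple. Ghosal and Roy (2006) and van der Vaart and van Zanten (2008) study GP priors under a fixed smooth link, where the benchmark squared error is $n^{-2\beta/(2\beta+d)}$ (Stone, 1982). Newton et al. (1996) and Basu and Mukhopadhyay (2000) use DP links and DP mixtures with a linear predictor. For a linear predictor and an arbitrary monotone link, the benchmark is $n^{-2/3}$ (Balabdaoui et al., 2019).

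The second line treats compositions of unknown functions. Horowitz and Mammen (2007) consider a smooth link of an additive predictor, and Kereta et al. (2019) an index given by position along a curve. Closest to our setting, Juditsky et al. (2009) study compositions of two Hölder functions under supremum loss. Baraud and Birgé (2014) and Finocchio and Schmidt-Hieber (2023) treat general compositions by model selection and by deep GP priors. These bounds depend on a modulus of continuity of the outer function, and the class of all links has none.

The third line concerns a single jump, where the benchmark is the boundary rate $n^{-\beta/(\beta+d-1)}$ (Korostelev and Tsybakov, 1993). Li and Ghosal (2017) place a prior directly on the boundary. Iglesias et al. (2016) threshold a GP, and Afkham et al. (2023) derive contraction rates after smoothing the threshold.

We allow every nondecreasing link together with a nonparametric latent function. The answer is not the slowest of the three benchmarks. For $d=\beta=2$, all three equal $n^{-2/3}$, while the minimax risk is of order $n^{-3/5}$. We also show that the combination suggested by Li et al. (2016), with a Matérn process as latent function, is adaptively minimax up to logarithms. The main obstacle is that an arbitrary link can magnify arbitrarily small features of the GP. The usual approximation of the GP in supremum norm therefore does not control $p$. We develop a testing argument that uses monotonicity in place of continuity.

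Section 2 gives the minimax rates. Section 3 specifies the prior and states the posterior results. Section 4 works out examples, and Section 5 concludes. Proofs are in Appendices A–F.

## 2. Binary Regression with an Arbitrary Link

### 2.1 Model and Loss

We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with

$$X_i\sim Q,\qquad Y_i\mid X_i\sim\mathrm{Bin}(1,p(X_i)),\qquad p=H\circ w. \tag{1}$$

Throughout, $Q$ has a density on $[0,1]^d$ between constants $0<q_1\le q_2<\infty$. A *link* is any nondecreasing right-continuous map $H:\mathbb R\to[0,1]$. Put $\Psi(u)=\arcsin\sqrt u$ and $G=\Psi\circ H$, with matching subscripts on $G$ and $H$. The loss is

$$\rho^2(p,p')=\int\{\Psi(p)-\Psi(p')\}^2\,dQ.$$

The Hellinger affinity of one observation is $\int\cos\{\Psi(p)-\Psi(p')\}\,dQ$. Hence

$$1-\tfrac12\rho^2\le\text{affinity}\le1-\tfrac25\rho^2, \tag{2}$$

so $\rho$ is equivalent to the Hellinger distance. We also use $|u-v|\le|\Psi(u)-\Psi(v)|\le(\pi/2)|u-v|^{1/2}$.

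Let $\|w\|_\beta$ be the smallest $\beta$-Hölder norm of an extension of $w$ to $\mathbb R^d$. Define

$$\mathcal W=\{w:\ \|w-w(0)\|_\beta\le L,\ \ w(X)\text{ has a density bounded by }M\},$$

where $M\ge2q_2$ and $L$ exceeds a constant depending on $(\beta,d)$. Some normalization beyond smoothness is needed, because $(H(\cdot/c),cw)$ and $(H,w)$ give the same $p$. The density bound holds for some $M$ whenever $w$ has a continuous nonvanishing gradient on the cube.

We write $\ell=\lceil\log n\rceil$. Constants $c,C$ may depend on $d,\beta,L,M,q_1,q_2$ and the prior. Outside the examples of Section 4, they never depend on the true link.

### 2.2 Minimax Rate for a Given Link

For $j\ge0$, set $h=2^{-j}$, $\delta=h^\beta$ and $b=1/(nh^{d-1})$. Define

$$R_{n,j}(H)=\sup_{t\in\mathbb R}\sum_{k=0}^{2^j-1}\min\Big\{\int_{t+kh}^{t+(k+1)h}\{G(s+\delta)-G(s)\}^2ds,\ b\Big\}, \tag{3}$$

and $R_n(H)=\sup_jR_{n,j}(H)$. A range of latent values of length $h$ occupies about $h^{1-d}$ cubes of side $h$. The integral is the cost of ignoring a perturbation of size $\delta$ on those cubes, and $b$ is the cost of estimating one number on each.

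**Theorem 1.** *Let $\beta\ge1$. For every link $H$ and every $n\ge2$,*

$$cR_n(H)\le\inf_{\hat p}\sup_{w\in\mathcal W}E\rho^2(\hat p,H\circ w)\le C\{R_n(H)+n^{-1}\}\log n.$$

### 2.3 Minimax Rate for an Unknown Link

**Theorem 2.** *Let $\beta\ge1$. With the supremum over all links $H$ and all $w\in\mathcal W$,*

$$\inf_{\hat p}\sup_{H,w}E\rho^2(\hat p,H\circ w)\asymp n^{-r},\qquad r=\begin{cases}\beta/(\beta+d-1),&\beta\le d-1,\\(\beta+1)/(\beta+d+1),&d-1\le\beta\le2d-1,\\2/3,&\beta\ge2d-1.\end{cases}$$

Both theorems are proved in Appendices A and B.

**Remark 1.** A single jump is least favorable in the first regime. In the second, a staircase with about $n^{1/(\beta+d+1)}$ steps is least favorable. Its steps are just far enough apart for the corresponding level sets of $w$ to move independently. In these two regimes, revealing the link does not improve the worst-case rate. In the third, learning the link is the dominant cost.

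## 3. Prior Specification, Posterior Contraction, and Model Comparison

### 3.1 Prior Specification

Fix $0<\nu_1<\nu_2$ and draw $\nu$ uniformly from $[\nu_1,\nu_2]$. Given $\nu$, let $W$ be the centered stationary Matérn process with spectral density $(1+|\omega|^2)^{-\nu-d/2}$.

Let $F_{\mu,\sigma,\xi}$ be the distribution function of

$$\mu+\sigma(1-\mathcal E^{-\xi})/\xi,\qquad \mathcal E\sim\mathrm{Exp}(1), \tag{4}$$

with the fraction read as $\log\mathcal E$ at $\xi=0$. We call these functions *kernels*. The kernel $F_{0,1,\xi}$ is the GEV link of Wang and Dey (2010), and $\sigma=0$ gives a point mass. Independently of $(\nu,W)$, set

$$H=\int F_{\mu,\sigma,\xi}\,dP(\mu,\sigma,\xi),$$

where $P$ is a DP with precision $\alpha>0$. Under its base measure, $\mu\sim N(0,1)$, and one of the following holds:

- $\sigma=0$, so that $H$ is itself a DP distribution function;
- $(\sigma,\xi)$ is independent of $\mu$ and uniform on $[0,1]\times[-\Xi,\Xi]$, for a fixed $\Xi>0$.

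In either case, we call the law $\Pi$ of $p=H\circ W$ the *GP-DP prior*. It does not depend on $n$.

### 3.2 Posterior Contraction

Two counts measure the complexity of the truth. For an integer $A\ge1$ and a dyadic cube $B\subset[0,1]^d$ of level $j$, that is, of side $2^{-j}$, let

$$e(B)=\int_B\{G(w+A2^{-j\beta})-G(w-A2^{-j\beta})\}^2dQ.$$

Call $B$ *heavy* if $e(B)>1/n$. Let $N_n(H,w;A)$ be one plus the number of heavy cubes.

Let $K_n(H)$ be the smallest $K\ge1$ for which some mixture $H_1$ of at most $K$ kernels satisfies

$$|G_1-G|\le(K/n)^{1/2}\quad\text{on }[-2\ell,2\ell].$$

The kernels must belong to the support of the base measure and have $|\mu|\le3\ell$. Rounding $G$ down to multiples of $n^{-1/3}$ gives, on this interval, a mixture of point masses. Therefore

$$K_n(H)\le Cn^{1/3}\quad\text{for every link.} \tag{5}$$

**Theorem 3.** *Let $\Pi$ be the GP-DP prior and $\beta\in[\nu_1,\nu_2]$. There are $C$ and $n_0$ such that, for $n\ge n_0$, every link $H_0$ and every $w_0$ with $\|w_0\|_\beta\le L$, the posterior under $p_0=H_0\circ w_0$ satisfies*

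$$E_{p_0}\Pi\{\rho^2(p,p_0)>\ell^C\varepsilon_n^2\mid\text{data}\}\le\frac1n,\qquad\varepsilon_n^2=\frac{N_n(H_0,w_0;\ell)+K_n(H_0)}n.$$

*If also $\beta\ge1$ and $w_0\in\mathcal W$, the same bound holds with*

$$\varepsilon_n^2=R_n(H_0)+K_n(H_0)/n,$$

*and this quantity is at most $Cn^{-r}$.*

The proof is in Appendix E.

**Remark 2.** The constant $w_0(0)$ can be moved into the link without changing $R_n$ or (5). Theorem 3 therefore covers the whole class of Theorem 2. By convexity of the squared Hellinger distance, the posterior mean has risk at most $C\ell^C\varepsilon_n^2$. Comparing with Theorem 1, ignorance of both the link and $\beta$ costs at most logarithmic factors and an additive $n^{-2/3}$, for every link.

**Remark 3.** Theorem 3 does not require $p_0$ to be continuous or bounded away from zero and one. It covers the flat tails of GEV links, which the consistency theorem of Li et al. (2016) excludes.

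### 3.3 Tests for Links without a Modulus of Continuity

Call two links *$\eta$-close* if $H(t-\eta)-\eta\le H'(t)\le H(t+\eta)+\eta$ for all $t$. This is closeness in the Lévy metric. We need one condition on the link prior.

**(L)** For each $a>0$ there is $C_a$ with the following property for large $n$ and $\ell\le m\le n$. There is a set $\mathcal H$ of at most $\exp(C_am\ell)$ links such that, with probability at least $1-e^{-m}$, $H$ is $n^{-a}$-close to a member of $\mathcal H$.

Every fixed link satisfies (L), and so do both DP priors above.

**Theorem 4.** *Let $W$ be as in Section 3.1, and let $H$ be independent of $(\nu,W)$ and satisfy (L). There are $C$ and $n_0$ such that, for $n\ge n_0$, every measurable $p_0:[0,1]^d\to[0,1]$ and every integer $m\ge\ell$, some test $\phi$ satisfies*

$$E_{p_0}\phi\le Ce^{-m},\qquad\int_{\{n\rho^2(p,p_0)>\ell^Cm\}}E_p(1-\phi)\,d\Pi(p)\le Ce^{-m}.$$

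Thus a lower bound on prior mass suffices to give a contraction rate, up to logarithms. This is known for fractional posteriors (Bhattacharya et al., 2019), and for GP priors under smooth links (van der Vaart and van Zanten, 2008). Theorem 4 gives it for the ordinary posterior with no continuity of the link.

The proof, in Appendix D, rests on one observation. If $H(W)$ exceeds $p_0$ appreciably on many cubes, then with overwhelming prior probability it still does so on a fixed fraction of them after $W$ is lowered slightly. On those cubes, a coarse description of $W$ certifies the excess, however steep $H$ may be.

### 3.4 Comparison with a Parametric Link

**Theorem 5.** *Let $W$ be as in Section 3.1 and $H=F_{\mu,\sigma,\xi}$. Give $(\mu,\sigma,\xi)$ any fixed prior on $\mathbb R\times(0,\infty)\times[-\Xi,\Xi]$, independent of $(\nu,W)$. Let $p_0(x)=\frac13+\frac13 1\{x_1\ge\frac12\}$. Then, for some $c>0$ and uniformly over all data sets,*

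$$\Pi\{\rho^2(p,p_0)\le cn^{-1/d}\mid\text{data}\}\to0.$$

The proof is in Appendix F. Priors on the mean and amplitude of the GP are included through $\mu$ and $\sigma$. For the same truth and $\nu_2>1$, Theorem 3 and Example 2 below give the GP-DP posterior the rate $n^{-\nu_2/(\nu_2+d-1)}$, up to logarithms. This is faster by a power of $n$ whenever $d\ge2$.

## 4. Examples

We take $\beta\ge1$ throughout this section.

### 4.1 Example 1: Regular Links

Suppose that $G$ is absolutely continuous, $G'\in L^2(\mathbb R)$, and $G'$ is bounded away from zero on some interval. Then $R_{n,j}\asymp\min(\delta^2,b/h)$ for large $j$, and

$$R_n\asymp n^{-2\beta/(2\beta+d)}.$$

This covers the probit and logit links. It also covers GEV links with $\xi>-1$, for which $4\int G'^2=\int_0^\infty s^{1+\xi}(e^s-1)^{-1}ds<\infty$.

### 4.2 Example 2: Threshold Links

For a nonconstant step function with finitely many jumps, $R_{n,j}\asymp\min(\delta,b)$. Hence $R_n\asymp n^{-\beta/(\beta+d-1)}$, and $K_n$ is bounded. For $\beta\in[\nu_1,\nu_2]$, the GP-DP posterior therefore attains the boundary rate up to logarithms, although its latent process is stationary.

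### 4.3 Example 3: Strongly Skewed GEV Links

Let $\xi<-1$ and $\gamma=1/|\xi|$. At distance $y>0$ above the endpoint of the link, $G'\le Cy^{\gamma/2-1}$, and $G\asymp y^{\gamma/2}$ for small $y$.

In (3), the cells nearest the endpoint contribute order $\min(\delta^{1+\gamma},b)$. The $k$th cell beyond them contributes at most $Cb\min\{(k_*/k)^{2-\gamma},1\}$, where $k_*^{2-\gamma}=\delta^2h^{\gamma-1}/b$. These contributions sum to at most $C\min(\delta^{1+\gamma},b)$ if $k_*\le1$, and to at most $C\min(\delta^2,b/h)$ if $k_*\ge1/h$. In between, the sum is at most $Cbk_*$. This is a multiple of a power of $h$, so it is largest at an end of that range. A smooth part of the link supplies the lower bound of Example 1, and therefore

$$R_n\asymp n^{-2\beta/(2\beta+d)}+n^{-(1+\gamma)\beta/\{(1+\gamma)\beta+d-1\}}.$$

The second term is of larger order exactly when $d\ge3$ and $\xi<-d/(d-2)$. Thus the GEV shape can change the optimal exponent. If $|\xi|\le\Xi$, the mixture version of the prior has $K_n=1$, and it attains this rate up to logarithms for $\beta\in[\nu_1,\nu_2]$.

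## 5. Conclusion and Discussion

Both positions described in the introduction are partly right. Regular links all have the same minimax exponent. Steep endpoints, jumps and staircases can change it, and (3) says by how much. Placing nonparametric priors on both components adapts to these cases simultaneously.

The results concern $p$, and do not assert that $H$ and $w$ are separately identified. The posterior bounds carry logarithmic factors that we have not optimized. They are proved for Matérn processes, and we make no corresponding claim for the squared exponential kernel of Li et al. (2016). We have not studied posterior computation.

## Appendix A. Upper Bounds in Theorems 1 and 2

The adaptive partitions follow Birman and Solomjak (1967), and their encoding follows Kolmogorov and Tikhomirov (1959) and Cohen et al. (2001). Here the link determines where to refine.

Let $J$ be the least integer with $(\pi^2/4)q_22^{-Jd}\le1/n$. Then $2^{Jd}\asymp n$ and $J\le C\ell$. By monotonicity, $e(B)$ does not increase from a cube to its child. The heavy cubes therefore form a tree, with levels below $J$. Call the maximal nonheavy cubes *leaves*. They partition the unit cube, have levels at most $J$, and number at most $2^dN_n$. Hence

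$$\sum_{\text{leaves }B}e(B)\le2^dN_n(H,w;A)/n. \tag{6}$$

**Lemma 1.** *If $\beta\ge1$ and $w\in\mathcal W$, at most $CA^4nR_{n,j}(H)$ cubes of level $j$ are heavy.*

*Proof.* Let $\omega_i=\int_{ih}^{(i+1)h}\{G(s+\delta)-G(s)\}^2ds$. Put a cube in group $k$ if the value of $w$ at its lower corner lies in $[kh,(k+1)h)$. Since $w$ is Lipschitz, $|w-kh|\le Ch$ on all cubes of the group. The two density bounds imply that the group has at most $Ch^{1-d}$ members.

Split the increment in $e(B)$ into $2A$ increments of length $\delta\le h$. Cauchy–Schwarz and the density bound on $w(X)$ give

$$\sum_{B\text{ in group }k}e(B)\le CA^2\sum_{|i-k|\le CA}\omega_i.$$

The group therefore has at most $CA^2n\sum_{|i-k|\le CA}\min(\omega_i,b)$ heavy members. When we sum over nonempty groups, each $i$ occurs at most $CA$ times, and the points $ih$ lie in at most $CA$ unit intervals. Each unit interval contributes at most $R_{n,j}$. ∎

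**Lemma 2.** *Let $\beta\ge1$ and $r_0=\min\{\beta/(\beta+d-1),(\beta+1)/(\beta+d+1)\}$. Then $\sum_jR_{n,j}(H)\le Cn^{-r_0}$ for every link.*

*Proof.* Let $v=G(u+2h)-G(u)$. On $[u,u+h]$, the increment $G(s+\delta)-G(s)$ is at most $v$ and has integral at most $\delta v$. Its square thus has integral at most $\delta v^2$.

For a dyadic interval $I=(ih,(i+1)h]$, let $v_I=\int_I dG$. Covering each $(u,u+2h]$ by three such intervals gives

$$R_{n,j}\le C\sum_I\min(\delta v_I^2,b)=C\sqrt{\delta b}\int\min\{z_j(t),1/z_j(t)\}\,dG(t), \tag{7}$$

where $z_j(t)=v_I\sqrt{\delta/b}$ for $t\in I$. The intervals are nested and $\delta/b=nh^{\beta+d-1}$, so $z_{j+1}\le2^{-1/2}z_j$. The integrals in (7) therefore have a bounded sum over $j$. We also have $R_{n,j}\le C\delta$, $R_{n,j}\le h^{-d}/n$, and $\delta b=h^{\beta+1-d}/n$.

If $\beta\le d-1$, put $h_*=n^{-1/(\beta+d-1)}$. Use $C\delta$ for $h\le h_*$. For $h>h_*$, use (7) and $\sqrt{\delta b}\le h_*^\beta$. The total is at most $Ch_*^\beta$.

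If $\beta\ge d-1$, put $h_*=n^{-1/(\beta+d+1)}$. Use $h^{-d}/n$ for $h\ge h_*$. For $h<h_*$, use (7) and $\sqrt{\delta b}\le h_*^{\beta+1}$. The total is at most $Ch_*^{\beta+1}$. ∎

We use the Le Cam–Birgé bound (Birgé, 1983). If a model is covered by $e^N$ Hellinger balls of radius $\varepsilon$, some estimator has squared Hellinger risk at most $C\{\varepsilon^2+(N+1)/n\}$.

Suppose $\|w\|_\beta\le L+1$. For a cube $B$ of level $j$, take the Taylor polynomial of $w$ of the largest degree below $\beta$, at the lower corner. Round each derivative of order $i$ to a multiple of $2^{-j(\beta-i)}$, and call the result $P_B$. Then $|P_B-w|\le A2^{-j\beta}$ on $B$, for a constant integer $A$. The polynomial of the parent determines these derivatives within $C2^{-j(\beta-i)}$, so it leaves boundedly many choices for $P_B$.

There are at most $e^{CN}$ dyadic trees with at most $N$ nodes. Thus, if $N_n(H,w;A)\le N$, the function $\tilde w$ equal to $P_B$ on each leaf belongs to a fixed set of size $e^{CN}$. By (6),

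$$\rho^2(H\circ\tilde w,H\circ w)\le2^dN/n. \tag{8}$$

*Theorem 1.* By Lemma 1 we may take $N=1+Cn\ell R_n(H)$. Move the integer part $k$ of $w(0)$ into the link. After $G$ is rounded down to multiples of $n^{-1/2}$, it has at most $C\sqrt n$ jumps. Its integer translates then have at most $C\sqrt n$ distinct restrictions to the bounded range of $\tilde w$. We obtain a cover with log size $C(N+\ell)$ and squared radius $CN/n$, which proves the bound.

*Theorem 2.* Move $w(0)$ into the link. The nondecreasing functions from $[-L,L]$ to $[0,\pi/2]$ have an $L^2$ net of radius $n^{-1/3}$ and log size $Cn^{1/3}$ (Birman and Solomjak, 1967). We take its members nondecreasing and right-continuous, and extend them by constants. Replacing $G$ by the nearest member costs at most $Mn^{-2/3}$ in $\rho^2$. Apply (8) to that member, with $N=1+Cn^{1-r_0}$ from Lemmas 1 and 2. The resulting cover has log size $Cn^{1-r}$ and squared radius $Cn^{-r}$. ∎

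## Appendix B. Lower Bounds in Theorems 1 and 2

We use Assouad's lemma (Tsybakov, 2009) in the following form. Let $p_\tau$ be indexed by binary vectors. Suppose that each coordinate $\tau_i$ controls $p_\tau$ on its own set, that these sets are disjoint, and that switching $\tau_i$ gives $\rho^2=D_i\le1/n$. By (2), neighboring $n$-sample laws have affinity at least $1/2$. The maximal risk is therefore at least $c\sum_iD_i$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to one on $[0,1]^d$ and supported in $(-1/2,3/2)^d$. Let $\chi_B$ be its rescaling to $B$. Divide the cubes of each level into at most $2^d$ *classes*, according to the parities of their integer coordinates. Within a class, the $\chi_B$ have disjoint supports.

*Theorem 1.* Fix $j$ and $t$ in (3), and a large constant integer $m$. Split each increment of length $\delta$ into $m$ equal parts. By Cauchy–Schwarz, for some $t'\in\{t+i\delta/m:0\le i<m\}$, the sum in (3) with $(t',\delta/m)$ in place of $(t,\delta)$ is at least $m^{-2}$ times the original sum. For one class of cubes, consider

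$$w_\tau(x)=t'+x_1+\sum_B\tau_B\gamma_B\chi_B(x),\qquad0\le\gamma_B\le\delta/m.$$

The perturbation has Hölder norm at most $C/m$. Since $\beta\ge1$, we have $\partial_1w_\tau\ge1/2$ for large $m$. Thus $w_\tau\in\mathcal W$.

Let $D_B(\gamma)=\int\{G(t'+x_1+\gamma\chi_B)-G(t'+x_1)\}^2dQ$. This is continuous on $[0,\delta/m]$, because $G$ has countably many jumps and the level sets of its argument are null. Choose $\gamma_B$ so that $D_B(\gamma_B)=\min\{D_B(\delta/m),1/n\}$.

There are $h^{1-d}$ cubes whose first coordinate ranges over $[kh,(k+1)h]$. Each satisfies

$$D_B(\delta/m)\ge q_1h^{d-1}\int_{t'+kh}^{t'+(k+1)h}\{G(s+\delta/m)-G(s)\}^2ds.$$

So for some class, $\sum_BD_B(\gamma_B)$ is at least a constant times the sum in (3). Apply Assouad's lemma and take the supremum over $j$ and $t$.

*Theorem 2.* If $G$ has one jump of size one, take $h\asymp n^{-1/(\beta+d-1)}$ in (3). This gives $R_n\ge cn^{-\beta/(\beta+d-1)}$.

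If $G$ has jumps of size $h$ at $h,2h,\dots,1$, take $t=0$. Each integral in (3) equals $h^{\beta+2}$. With $h\asymp n^{-1/(\beta+d+1)}$, this gives $R_n\ge ch^{\beta+1}$. Theorem 1 turns both bounds into risk bounds.

Finally, take $w=x_1$ and $G=(k+\tau_k)/K$ on $[k/K,(k+1)/K)$ for $0\le k<K$, where $K=\lceil(q_2n)^{1/3}\rceil$. Assouad's lemma gives $cn^{-2/3}$. ∎

## Appendix C. Two Properties of the Matérn Process

Given $\nu$, the reproducing kernel Hilbert space of $W$ is the Sobolev space of order $\nu+d/2$ on $\mathbb R^d$. All constants below are uniform in $\nu\in[\nu_1,\nu_2]$.

**Wavelet coefficients.** Take a compactly supported orthonormal wavelet basis with regularity and number of vanishing moments above $\nu_2+d/2$. Renormalize its elements as $\psi_\lambda(x)=\psi(2^jx-k)$, where $j$ is the level of $\lambda$ and level zero includes the scaling functions. At most $C2^{jd}$ elements of level $j$ meet the unit cube, and we retain only these. If $\|w\|_\beta\le L$, its coefficients satisfy $|w_\lambda|\le C2^{-j\beta}$. On the unit cube,

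$$W=\sum_\lambda2^{-j\nu}g_\lambda\psi_\lambda,\qquad\kappa^{-1}I\preceq\operatorname{Cov}(g)\preceq\kappa I, \tag{9}$$

with $g$ centered Gaussian.

Indeed, $\operatorname{Var}(\sum u_\lambda g_\lambda)$ is a constant multiple of the squared Sobolev norm of order $-\nu-d/2$ of $\sum u_\lambda2^{j(\nu+d)}\psi_\lambda$. This is comparable to $\sum u_\lambda^2$ by the wavelet characterization of Sobolev spaces (Meyer, 1992). Uniformity in $\nu$ follows by interpolation.

Fix a constant $\kappa_1$ such that

$$\sum_\lambda\exp\{-\kappa_1^2(\ell+j)/(4\kappa)\}\le1/4, \tag{10}$$

and call $g_\lambda$ *large* if $|g_\lambda|>\kappa_1\sqrt{\ell+j}$.

**Independent local shifts.** There is $\kappa_0>0$ such that, for each level $j$ and each class of cubes,

$$W\overset{d}{=}W'+\kappa_02^{-j\nu}\sum_BZ_B\chi_B, \tag{11}$$

where the $Z_B$ are independent standard normal variables, independent of the process $W'$.

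To see this, note that $\sum z_B\chi_B$ has squared Sobolev norm of order $s$ at most $C2^{j(2s-d)}\sum z_B^2$. This follows for integer $s\ge0$ from the disjoint supports, and for other $s\ge0$ by interpolation. For small $\kappa_0$, the map $z\mapsto\kappa_02^{-j\nu}\sum z_B\chi_B$ is therefore a contraction into the reproducing kernel Hilbert space. The covariance of $W$ minus that of the last term in (11) is then nonnegative definite, and it defines $W'$.

## Appendix D. Proof of Theorem 4

We may assume $m\le n$, since otherwise the alternative is empty. Throughout, $n$ is large. Put $a=\nu_2+3$ and $\eta_j=2^{-j\nu}/\ell$. Let $s$ be the least integer with $2^{-s\nu_1}\le\ell^{-2}$. We first test against an excess of $p$ over $p_0$.

**Step 1: coarse descriptions.** For any set $S$ of $m$ indices, (9) gives $E\exp\{\sum_Sg_\lambda^2/(4\kappa)\}\le2^{m/2}$. By Markov's inequality, a union bound and (10), the probability of at least $m$ large coefficients is at most $(\sqrt2/4)^m\le e^{-m}$. Hence, outside prior probability $3e^{-m}$:

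- fewer than $m$ coefficients are large;
- $|g_\lambda|\le n$ at all levels up to $J+s$;
- $H$ is $n^{-a}$-close to some $H'\in\mathcal H$.

Call a cube $B$ of level $j\le J$ *clean* if it meets no support of a wavelet of level above $j+s$ with a large coefficient. On the event above, at most $C_1m$ cubes of each level are not clean.

Let $\mathcal V_B$ consist of the functions $u_0+\sum u_\lambda\psi_\lambda$ on $B$. The sum runs over the wavelets of level at most $j+s$ that meet $B$, and all coefficients are multiples of $n^{-a}$ in $[-n,n]$. There are at most $C(\ell+2^{sd})$ terms, so $\log|\mathcal V_B|\le\ell^{C_2}$. The set $\mathcal V_B$ does not depend on $\nu$.

On a clean cube, truncating (9) at level $j+s$ and rounding the coefficients changes $W$ by at most

$$C2^{-(j+s)\nu}\sqrt\ell+C\ell n^{-a}=o(\eta_j).$$

Subtracting a rounded version of $\eta_j/2$ gives $v_B\in\mathcal V_B$ with $W-\eta_j+n^{-a}\le v_B\le W-n^{-a}$. The function $u_B=\{H'(v_B)-n^{-a}\}_+$ then satisfies

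$$H(W-\eta_j)-2n^{-a}\le u_B\le H(W)\quad\text{on }B. \tag{12}$$

**Step 2: a large excess occupies many cubes.** Put $\vartheta=\ell^{C_2+2}$ and

$$S(B,f)=n\int_B\{G(f)-\Psi(p_0)\}_+^2\,dQ.$$

Call a cube of level $j$ *active* if $S(B,W)>\vartheta$, and *firm* if $S(B,W-\eta_j)>\vartheta$. No cube of level $J$ is active. The maximal inactive cubes partition the unit cube, and each is either the unit cube or a child of an active cube. Thus

$$S([0,1]^d,W)\le\vartheta(1+2^d\,\#\{\text{active cubes}\}).$$

Let $m'=C_3m$, for a constant integer $C_3\ge\max\{320,40(C_1+1)\}$. There are at most $C\ell$ pairs of a level below $J$ and a class. So if

$$S([0,1]^d,W)>\ell^2\vartheta m, \tag{13}$$

some class contains at least $m'$ active cubes.

**Step 3: many cubes are firm.** Fix $H$, $\nu$, a level and a class, and condition on $W'$ in (11). On $B$, we have $W=W'+\kappa_02^{-j\nu}Z_B$. By monotonicity, $B$ is active when $Z_B$ exceeds a threshold $t_B\in[-\infty,\infty]$, and firm when $Z_B$ exceeds $t_B+1/(\kappa_0\ell)$, up to null events. These events are independent across the cubes of the class.

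The standard normal survival function satisfies

$$\bar\Phi\{t+1/(\kappa_0\ell)\}\ge\tfrac12\bar\Phi(t)-n^{-2}\quad\text{for all }t.$$

For $t\le2\sqrt\ell$ this holds because the hazard rate is $O(\sqrt\ell)$. For larger $t$ it holds because $\bar\Phi(t)\le n^{-2}$. The class has at most $Cn$ cubes. The conditional expected numbers $\mu_a$ and $\mu_f$ of active and firm cubes therefore satisfy $\mu_f\ge\mu_a/2-1$.

If $\mu_a\le m'/8$, Chernoff's bound shows that at least $m'$ cubes are active with probability at most $(e/8)^{m'}$. Otherwise $\mu_f\ge m'/20$, and fewer than $m'/40$ cubes are firm with probability at most $e^{-m'/160}$. In either case,

$$\Pr(\#\text{active}\ge m',\ \#\text{firm}<m'/40)\le e^{-2m}.$$

Integrate, take a union over levels and classes, and use $m\ge\ell$. Outside total prior probability $4e^{-m}$, inequality (13) implies that some level has $m$ cubes that are both firm and clean.

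**Step 4: tests.** Consider every choice of $H'\in\mathcal H$, a level $j\le J$, $m$ distinct cubes of that level, and $v_B\in\mathcal V_B$ for each cube. The number of choices is at most

$$e^{C_am\ell}(J+1)(Cne^{\ell^{C_2}})^m\le e^{m\vartheta/10}.$$

For each choice, set $p_*=\max(p_0,u_B)$ on the chosen cubes and $p_*=p_0$ elsewhere. Retain the choice if $n\rho^2(p_*,p_0)\ge m\vartheta/2$. Using only the observations with $p_*(X_i)>p_0(X_i)$, reject when their likelihood under $p_*$ strictly exceeds that under $p_0$. By (2), both error probabilities are at most $e^{-m\vartheta/5}$.

This test is nondecreasing in the responses it uses. By monotone coupling, its type II error obeys the same bound under every $p$ with $p\ge p_*$ on $\{p_*>p_0\}$. Let $\phi_+$ be the maximum of all retained tests. Its type I error is at most $e^{-m\vartheta/10}$.

Now take the $m$ firm and clean cubes of Step 3, with the functions $u_B$ of (12). On each cube, $\Psi(u_B)\ge G(W-\eta_j)-Cn^{-a/2}$. The triangle inequality then gives

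$$n\int_B\{\Psi(u_B)-\Psi(p_0)\}_+^2dQ\ge\vartheta/2.$$

So this choice is retained. By (12), $p=H(W)\ge p_*$ wherever $p_*>p_0$. Hence $E_p(1-\phi_+)\le e^{-m\vartheta/5}$.

The same construction, with upper brackets and $W+\eta_j$, gives a test $\phi_-$ against a deficit of $p$. If $n\rho^2(p,p_0)>2\ell^2\vartheta m$, then (13) or its counterpart holds. The test $\max(\phi_+,\phi_-)$ proves the theorem. ∎

## Appendix E. Proof of Theorem 3

We combine Theorem 4 with a bound on prior mass, in the manner of Ghosal et al. (2000). Keep $a=\nu_2+3$, and write $N=N_n(H_0,w_0;\ell)$, $K=K_n(H_0)$ and $D=N+K$.

**Condition (L).** The event $|\log\mathcal E|\le\log(1/\eta)$ has probability at least $1-2\eta$. On it, (4) is Lipschitz in $(\mu,\sigma,\xi)$ with constant $C\eta^{-\Xi-1}$. Kernels whose parameters differ by at most $c\eta^{\Xi+2}$ are therefore $2\eta$-close. For mixtures, the closeness parameter is at most the largest one among matched kernels plus the total variation distance between the weights.

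By Sethuraman (1994), $P$ has independent atoms drawn from the base measure and weights $V_k\prod_{i<k}(1-V_i)$, with independent $V_k\sim\mathrm{Beta}(1,\alpha)$. The expected weight beyond the first $k$ atoms is $\{\alpha/(1+\alpha)\}^k$. Fix any $a'>0$. For $k=Cm$ and $\ell\le m\le n$, with probability at least $1-e^{-m}$, that weight is below $n^{-a'-1}$ and the first $k$ locations lie in $[-n,n]$. Rounding their parameters and weights to a sufficiently small power of $1/n$ yields a set of $\exp(Cm\ell)$ links, one of which is $n^{-a'}$-close to $H$. This proves (L).

**Prior mass for the link.** Take $H_1$ from the definition of $K$. Form $H_2$ by giving weight $1-2/n$ to $H_1$ and weight $1/n$ to each of the point masses at $\pm3\ell$. Write its $K+2$ weights in stick-breaking form, with last fraction one.

Require the first $K+2$ atoms and fractions of $P$ to be within $\zeta$ of these values, where $\zeta$ is a sufficiently small power of $1/n$. Each requirement has probability at least $e^{-C\ell^2}$. The weights then differ by at most $CK^2\zeta$ in total variation. Hence

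$$\Pi(H\text{ is }n^{-a}\text{-close to }H_2)\ge e^{-CK\ell^2}. \tag{14}$$

**Prior mass for the latent function.** Restrict to $|\nu-\beta|\le1/\ell$, which has probability at least $c/\ell$. Then $2^{j|\nu-\beta|}\le C$ for $j\le J$. Let $\Lambda$ index the wavelets that meet a heavy cube of their own level, so that $|\Lambda|\le CN$. Consider the event

$$|g_\lambda-2^{j\nu}w_{0,\lambda}|\le n^{-a}\ \text{ for }\lambda\in\Lambda,\qquad g_\lambda\text{ is not large for }\lambda\notin\Lambda. \tag{15}$$

By (9), its center has squared Cameron–Martin norm at most $CN$. The Cameron–Martin inequality for symmetric sets bounds its probability below by $e^{-CN}$ times that of the centered event. By the inequality of Šidák (1967), the probability of a centered Gaussian rectangle is at least the product of its marginal probabilities. By (10), this product is at least $(cn^{-a})^{|\Lambda|}/2$. Thus (15) has probability at least $e^{-CN\ell}$.

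On a leaf of level $j$, every nonvanishing wavelet of lower level belongs to $\Lambda$. So (15) gives, on that leaf,

$$|W-w_0|+n^{-a}\le Cn^{-a}+C\sum_{i\ge j}\big(2^{-i\nu}\sqrt{\ell+i}+2^{-i\beta}\big)\le\ell2^{-j\beta}.$$

In particular, $|W|+n^{-a}\le2\ell$. If the event in (14) also holds, then $p=H(W)$ lies in $[1/(2n),1-1/(2n)]$. Moreover, $\Psi(p)$ is within $C\sqrt{K/n}$ of the interval

$$[G_0(w_0-\ell2^{-j\beta}),\ G_0(w_0+\ell2^{-j\beta})].$$

By (6), the set

$$\mathcal B=\{p:\ n\rho^2(p,p_0)\le CD,\ \ 1/(2n)\le p\le1-1/(2n)\}$$

therefore has prior probability at least $e^{-CD\ell^2}$.

**The marginal likelihood.** For $p\in\mathcal B$, the likelihood ratio $z$ of one observation against $p_0$ is at least $1/(2n)$. On this range,

$$z^{-1/\ell}\le1-\tfrac2\ell(\sqrt z-1)+C(\sqrt z-1)^2.$$

This follows from Taylor's theorem in $\sqrt z$ for $z\ge1/4$, and from $(2n)^{1/\ell}\le2e$ otherwise. By (2), $E_{p_0}z^{-1/\ell}\le1+C\rho^2(p,p_0)$.

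Let $L_n(p)$ be the full likelihood ratio. Jensen's inequality gives

$$E_{p_0}\Big\{\int L_n\,d\Pi(\cdot\mid\mathcal B)\Big\}^{-1/\ell}\le e^{CD}.$$

By Markov's inequality and the bound on $\Pi(\mathcal B)$, we have $\int L_n\,d\Pi\ge e^{-CD\ell^2}$ with probability at least $1-n^{-2}$.

**Conclusion.** Apply Theorem 4 with $m=D\ell^3$. Since $E_{p_0}\{L_n(p)(1-\phi)\}\le E_p(1-\phi)$, the expected posterior mass of $\{n\rho^2>\ell^Cm\}$ is at most

$$Ce^{-m}+n^{-2}+Ce^{CD\ell^2-m}\le1/n.$$

This proves the first assertion. If $\beta\ge1$ and $w_0\in\mathcal W$, Lemma 1 gives $N\le1+C\ell^5nR_n(H_0)$. Lemma 2 and (5) complete the proof. ∎

## Appendix F. Proof of Theorem 5

The process $W$ has full support in $C[0,1]^d$, so $\Pi(1/4\le p\le3/4)>0$. For any data, the marginal likelihood of the responses is thus at least $c4^{-n}$, while every likelihood is at most one. It suffices to show that the ball in the theorem has prior mass at most $8^{-n}$.

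Condition on $(\mu,\sigma,\xi,\nu)$. Put $U=(W-\mu)/\sigma$ and $u_0=F_{0,1,\xi}^{-1}(p_0)$. The derivative of this quantile function is bounded above and below on $[1/4,3/4]$, uniformly in $|\xi|\le\Xi$. Hence $u_0$ has a jump of size at least some $c_0\in(0,1)$, and $\min(|U-u_0|,1)\le C|p-p_0|$.

Choose $h=2^{-j}$ with $Dn\le h^{-d}<2^dDn$, for a large constant $D$. Put $\varepsilon^2=c_1h$, for a small constant $c_1$. If the constant in the theorem is small enough, its ball is contained in the event

$$\int\min\{(U-u_0)^2,1\}\,dx\le\varepsilon^2. \tag{16}$$

We distinguish two cases, using a large constant $A$.

*Case 1: $h^\nu/\sigma\ge A\varepsilon$.* Fix a class of $N=(2h)^{-d}$ cubes. Under (16), at least half of them have $|U-u_0|\le C\varepsilon$ on more than half of their volume. Given $W'$ in (11), the values of $Z_B$ with this property form a set of diameter at most $2C/(\kappa_0A)$. For large $A$, this set has probability at most $1/16$. So (16) has probability at most $2^N16^{-N/2}=2^{-N}$.

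*Case 2: $h^\nu/\sigma<A\varepsilon$.* Let $\Delta$ be the forward difference of integer order $k>\nu_2+d/2$, with step $h$ in $x_1$. The spectral density of $\Delta W$ is at most $C\min(1,|h\omega|^{2k})|\omega|^{-2\nu-d}$. Its covariance operator on the unit cube therefore has trace at most $Ch^{2\nu}$ and norm at most $Ch^{2\nu+d}$. By Gaussian concentration, outside probability $\exp(-h^{-d})$,

$$\int(\Delta U)^2dx\le Ch^{2\nu}/\sigma^2\le CA^2\varepsilon^2.$$

The slab $x_1+(k-1)h<1/2\le x_1+kh$ has volume $h$, and $|\Delta u_0|\ge c_0$ on it. Under (16), $|\Delta U|\ge c_0/2$ on this slab outside a set of volume $C\varepsilon^2$. Thus

$$(c_0/2)^2(h-C\varepsilon^2)\le CA^2\varepsilon^2,$$

which is impossible for small $c_1$.

In both cases, (16) has probability at most $2^{-Dn/2^d}$. This is at most $8^{-n}$ for large $D$. ∎
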